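# Sharp Two-Sided Bounds on Measured Quantum Umlaut Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum umlaut information $U$ is an error exponent for detecting correlations, and its measured version $U^M$ can be estimated one copy at a time. Kim, Ji, and Jeong bounded the gap $U-U^M$ from above by the logarithm of the number of distinct eigenvalues of the state. We determine this gap from both sides, in every dimension and at every rank, to within $\log(\pi/e)<0.145$ nats. The approximation comes from an explicit measurement of Fuchs and Caves. We show that this measurement always attains the measured relative entropy to within $\log(\pi/e)$, and that the constant is optimal. We also identify the gap with an asymmetry measure up to less than one nat, and extend the equality condition to states of any rank. For $n$ copies of a state, the gap is either zero or $\frac12\log n+O(1)$. For $n$ uses of a classical–quantum channel with full-rank outputs, it is $\frac\theta2\log n+O(1)$, where $\theta\in[0,1]$ has a single-letter formula.

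## I. Introduction

How reliably two quantum hypotheses can be told apart depends on the measurements available. Joint measurements on many copies attain the Umegaki relative entropy $D$ [4]. Repeating the best single-copy measurement attains the measured relative entropy $D_M$, which is usually smaller. To interpret a measured quantity, one needs to know how much this restriction costs.

For correlation testing, the relevant exponent is the quantum umlaut information of Girardi et al. [2]. Kim, Ji, and Jeong [1] introduced a measured counterpart and a variational estimator for it. The two quantities are

$$
U(A;B)_\rho=\min_{\sigma_B}D(\rho_A\otimes\sigma_B\Vert\rho_{AB}),\qquad
U^M(A;B)_\rho=\min_{\sigma_B}D_M(\rho_A\otimes\sigma_B\Vert\rho_{AB}).
$$

When they are finite, the main theorem of that work [1, Theorem II.6] bounds the intrinsic gap $\Delta_\rho:=U-U^M$ by

$$
0\le\Delta_\rho\le\log|\operatorname{spec}(\rho_{AB})|, \tag{1.1}
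$$

where $|\operatorname{spec}|$ counts distinct nonzero eigenvalues. For full-rank states, Ref. [1] also gives a Golden–Thompson upper bound $\Gamma_\rho$, an equality condition, and a quadratic upper bound near equality states.

The bound (1.1) comes from pinching [4, 5]. Pinching bounds can be improved by grouping nearby eigenvalues [6], but they control the gap only from above. The variational formula for $D_M$ [3] gives two-sided numerical intervals [1, Appendix C], whose width is known only after optimization. Closed-form bounds on $D_M$ go back to Fuchs and Caves [7, 8]. To our knowledge, none was known to be accurate within a dimension-independent constant.

We prove that one of their bounds has this property. Let $L$ solve $\omega L+L\omega=2\tau$, and set $D_F(\tau\Vert\omega)=\operatorname{Tr}[\omega L\log L]$. Then

$$
D_F(\tau\Vert\omega)\le D_M(\tau\Vert\omega)\le D_F(\tau\Vert\omega)+\log\frac\pi e. \tag{1.2}
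$$

The first inequality is due to Fuchs and Caves. The second inequality and the optimality of its constant are proved here. They place $\Delta_\rho$ in an interval of length $\log(\pi/e)$, with no optimization over measurements. The upper end of this interval is strictly below the bound (1.1) whenever that bound is nonzero.

We further show that the gap is governed by the entropy produced by averaging over the evolution $\rho_{AB}^{it}$. This gives its exact order on many copies. The bounds of Ref. [1] grow linearly in $n$, or as $(d_Ad_B-1)\log n$ for a generic spectrum. The true gap is zero or $\frac12\log n+O(1)$. For classical–quantum (CQ) channels, the coefficient of $\log n$ can lie strictly between $0$ and $\frac12$.

The main tool is Hirschman's three-line theorem [9]. Junge et al. [10] and Sutter, Berta, and Tomamichel [11] developed its use for entropy inequalities, and Yang [12] obtained exact remainders on the same strip. We combine this method with the symmetry of the equation for $L$ under exchange of $L$ and $\omega$.

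Section II collects the definitions and tools. Section III gives the results for states, tensor powers, and channels. Section IV discusses consequences and limitations. The longer proofs are in the appendices.

## II. Theoretical foundations

### A. Quantum umlaut information

We work in finite dimensions and measure information in nats. We write $S$ for von Neumann entropy and $h$ for differential entropy. Integrals without limits run over $\mathbb R$.

A pair of states $(\tau,\omega)$ is *admissible* if $\operatorname{supp}\tau\subseteq\operatorname{supp}\omega$. All divergences are $+\infty$ on other pairs. For an admissible pair we restrict to $\operatorname{supp}\omega$, so that $\omega\succ0$, and write

$$
\omega=\sum_k\lambda_k\Pi_k,\qquad Y_t:=\omega^{it}Y\omega^{-it},\qquad
\Delta(\tau\Vert\omega):=D(\tau\Vert\omega)-D_M(\tau\Vert\omega),
$$

where the eigenvalues $\lambda_k$ are distinct. The measured relative entropy is the supremum of the classical relative entropy over all measurements. It satisfies [3]

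$$
D_M(\tau\Vert\omega)=\sup_{W\succ0}\{\operatorname{Tr}[\tau\log W]-\log\operatorname{Tr}[\omega W]\}. \tag{2.1}
$$

We need the closed form for $U$ from Ref. [2] at arbitrary rank. Let $\Pi_\rho$ project onto $\operatorname{supp}\rho_{AB}$. The operator $E_B=\operatorname{Tr}_A[(\rho_A\otimes I)\Pi_\rho]$ lies between $0$ and $I$. Let $\mathcal K$ be its eigenspace for the eigenvalue $1$. The pair $(\rho_A\otimes\sigma_B,\rho_{AB})$ is admissible exactly when $\sigma_B$ belongs to the set $\mathcal D(\mathcal K)$ of states on $\mathcal K$. Thus $U$ is finite exactly when $\mathcal K\ne0$.

In that case, let $X_B$ be the compression of $\operatorname{Tr}_A[(\rho_A\otimes I)\log\rho_{AB}]$ to $\mathcal K$, with the logarithm taken on the support. Define $\sigma_B^\star=e^{X_B}/\operatorname{Tr}e^{X_B}$ on $\mathcal K$, and put $\tau^\star=\rho_A\otimes\sigma_B^\star$. Expanding the relative entropy gives

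$$
D(\rho_A\otimes\sigma_B\Vert\rho_{AB})=U(A;B)_\rho+D(\sigma_B\Vert\sigma_B^\star),\qquad\sigma_B\in\mathcal D(\mathcal K). \tag{2.2}
$$

Consequently,

$$
\Delta_\rho=\max_{\sigma_B\in\mathcal D(\mathcal K)}\{\Delta(\rho_A\otimes\sigma_B\Vert\rho_{AB})-D(\sigma_B\Vert\sigma_B^\star)\}. \tag{2.3}
$$

For $\rho_{AB}^{\otimes n}$, the objects $E_B$, $\mathcal K$, and $\sigma_B^\star$ become their tensor powers, and $U$ becomes $nU$.

### B. Three-line inequalities

For $w>0$, consider the even probability densities

$$
\mu_w(t)=\frac1{2w}\operatorname{sech}\frac{\pi t}{2w},\qquad
\beta_w(t)=\frac\pi{4w}\operatorname{sech}^2\frac{\pi t}{2w},
$$

and abbreviate $\mu=\mu_{1/2}$ and $\beta=\beta_{1/2}$. The characteristic functions of $\mu_w$ and $\beta_w$ are $\operatorname{sech}(wu)$ and $wu/\sinh(wu)$, so

$$
\beta_w*\mu_w=\beta_{2w}. \tag{2.4}
$$

The substitution $x=\tanh\pi t$ gives $\int\mu\log\cosh\pi t\,dt=\log2$ and $\int\beta\log\cosh\pi t\,dt=1-\log2$. Together with scaling, these yield

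$$
h(\mu_w)=\log4w,\qquad h(\beta_w)=2+\log\frac w\pi,\qquad\int\beta\log\frac\beta\mu=\log\frac\pi e. \tag{2.5}
$$

For positive probability densities $a,b$ and a positive function $g$, Jensen's inequality gives

$$
\int a\log g\le\log\int bg+\int a\log\frac ab. \tag{2.6}
$$

We use the Stein–Hirschman theorem in the following form [9], [11, Theorem 3.1]. Let $F:\mathbb C\to\mathbb C^d$ be entire and bounded on vertical strips, and let $0<r<1$. Then

$$
\log\|F(r)\|\le\int\big[(1-r)\kappa_{1-r}(t)\log\|F(it)\|+r\kappa_r(t)\log\|F(1+it)\|\big]dt, \tag{2.7}
$$

where $\kappa_r(t)=\sin(\pi r)/[2r(\cosh\pi t+\cos\pi r)]$ is a probability density. The next lemma records three consequences that are standard in this method [10–12].

**Lemma II.1 (Three-line inequalities).** *Let $F:\mathbb C\to\mathbb C^d$ and $f:\mathbb C\to\mathbb C$ be entire and bounded on vertical strips. Suppose $f(0)=1$ and $|f(it)|\le1$ for real $t$. Then*

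$$
\log\|F(0)\|^2\le\int\mu_w(t)\log\big(\|F(w+it)\|\,\|F(-w+it)\|\big)dt, \tag{2.8}
$$

$$
\operatorname{Re}f'(0)\le\frac1w\int\beta_w(t)\log|f(w+it)|\,dt. \tag{2.9}
$$

*Moreover, for every state $\tau$ and all $X,Y\succ0$,*

$$
\operatorname{Tr}[\tau(\log X+\log Y)]\le\int\beta(t)\log\operatorname{Tr}[XY^{1/2+it}\tau Y^{1/2-it}]\,dt. \tag{2.10}
$$

*Proof.* Equation (2.8) is Eq. (2.7) at $r=\frac12$, applied to $z\mapsto F(2wz-w)$.

For Eq. (2.9), apply Eq. (2.7) to $z\mapsto f(wz)$, drop the nonpositive first term, divide by $r$, and let $r\downarrow0$. The left side tends to $w\operatorname{Re}f'(0)$. On the right, $\kappa_r\to\beta_1$ pointwise and $\log|f(w+iwt)|$ is bounded above, so Fatou's lemma applies.

For Eq. (2.10), take $f(z)=\operatorname{Tr}[\tau X^zY^z]$ and $w=\frac12$. Cauchy–Schwarz gives $|f(\frac12+it)|\le\|X^{1/2}Y^{1/2+it}\tau^{1/2}\|_2$. ∎

### C. The Fuchs–Caves measurement

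For an admissible pair, define the channel

$$
\mathcal T_\omega(\tau):=\int\mu(t)\tau_t\,dt=\sum_{k,l}\frac{2\sqrt{\lambda_k\lambda_l}}{\lambda_k+\lambda_l}\Pi_k\tau\Pi_l. \tag{2.11}
$$

The unique solution of $\omega L+L\omega=2\tau$ is

$$
L=\sum_{k,l}\frac{2\,\Pi_k\tau\Pi_l}{\lambda_k+\lambda_l}=\omega^{-1/2}\mathcal T_\omega(\tau)\omega^{-1/2}\succeq0. \tag{2.12}
$$

**Definition II.2 (Explicit approximations).** For an admissible pair, set

$$
D_F(\tau\Vert\omega):=\operatorname{Tr}[\omega L\log L],\qquad
\mathcal A(\tau\Vert\omega):=S(\mathcal T_\omega(\tau))-S(\tau).
$$

For a bipartite state, set $U^F(A;B)_\rho:=\min_{\sigma_B}D_F(\rho_A\otimes\sigma_B\Vert\rho_{AB})$.

Since $L$ is linear in $\tau$ and $x\log x$ is operator convex, $U^F$ is the minimum of an explicit convex function of $\sigma_B$. The quantity $\mathcal A$ is the Holevo information of the ensemble $\{\mu(t),\tau_t\}$. It is an asymmetry measure in the sense of Marvian and Spekkens [13].

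Write $L=\sum_j\ell_jP_j$ and measure the spectral projectors $P_j$, as in Refs. [7, 8]. If $q_j=\operatorname{Tr}[\omega P_j]$, the equation for $L$ gives $\operatorname{Tr}[\tau P_j]=\ell_jq_j$. Hence $D_F$ is the classical relative entropy of this measurement. It equals $\operatorname{Tr}[\tau\log L]$ when $L\succ0$.

Preparing $\omega^{1/2}P_j\omega^{1/2}/q_j$ on outcome $j$ maps the two outcome distributions to $\mathcal T_\omega(\tau)$ and $\omega$. This is the reverse-test construction of Ref. [16]. Data processing gives

$$
D(\tau\Vert\omega)-\mathcal A(\tau\Vert\omega)=D(\mathcal T_\omega(\tau)\Vert\omega)\le D_F(\tau\Vert\omega)\le D_M(\tau\Vert\omega). \tag{2.13}
$$

Finally, every state $\xi$ commuting with $\omega$ satisfies

$$
\mathcal A(\tau\Vert\omega)\le D(\tau\Vert\xi), \tag{2.14}
$$

because the difference, when finite, is $D(\mathcal T_\omega(\tau)\Vert\xi)$.

## III. Estimation of the intrinsic gap

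We first reverse the inequalities in Eq. (2.13) up to universal constants and apply them to bipartite states. We then turn to tensor powers and channels.

### A. Bipartite states

**Lemma III.1 (Near-optimality of the Fuchs–Caves measurement).** *Every admissible pair satisfies*

$$
D_M(\tau\Vert\omega)\le D_F(\tau\Vert\omega)+\log\frac\pi e.
$$

*Proof.* Fix $W\succ0$, and suppose first that $\tau\succ0$, so that $L\succ0$. The equation $\omega L+L\omega=2\tau$ is symmetric in $L$ and $\omega$. Solving it for $\omega$ by Eq. (2.12), and using that $\mu$ is even, gives

$$
\omega=\int\mu(t)L^{-1/2-it}\tau L^{-1/2+it}dt.
$$

Thus $g(t):=\operatorname{Tr}[WL^{-1/2-it}\tau L^{-1/2+it}]$ satisfies $\int\mu g=\operatorname{Tr}[\omega W]$. Apply Eq. (2.10) with $X=W$ and $Y=L^{-1}$, followed by Eqs. (2.6) and (2.5):

$$
\operatorname{Tr}[\tau\log W]-D_F(\tau\Vert\omega)\le\int\beta\log g\le\log\operatorname{Tr}[\omega W]+\log\frac\pi e.
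$$

The left side is continuous in $\tau$, so the outer inequality also holds for singular $\tau$. Equation (2.1) completes the proof. ∎

**Lemma III.2 (Gap and asymmetry).** *Every admissible pair satisfies*

$$
\mathcal A(\tau\Vert\omega)-\log\frac{e^2}\pi\le\Delta(\tau\Vert\omega)\le\mathcal A(\tau\Vert\omega).
$$

*Proof sketch.* The upper bound is Eq. (2.13). For the lower bound, we associate a state $\xi$ to each $W$ in Eq. (2.1). Two uses of Lemma II.1 bound $\operatorname{Tr}[\tau(\log W+\log\omega)]$ by $\operatorname{Tr}[\tau_s\log\xi]$ plus an explicit function of $s$. We then average over $s$. Appendix A contains the full proof.

For a state with finite $U$, define

$$
\Lambda_\rho:=U(A;B)_\rho-U^F(A;B)_\rho,\qquad
\Theta_\rho:=\max_{\sigma_B\in\mathcal D(\mathcal K)}\{\mathcal A(\rho_A\otimes\sigma_B\Vert\rho_{AB})-D(\sigma_B\Vert\sigma_B^\star)\}.
$$

**Theorem III.3 (Two-sided relation between $U^M$ and $U$).** *Let $\rho_{AB}$ be a state of any rank with $U(A;B)_\rho<\infty$.*

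1. *The measured information satisfies $U^F\le U^M\le U^F+\log(\pi/e)$. Equivalently,*
$$
\Lambda_\rho-\log\frac\pi e\le\Delta_\rho\le\Lambda_\rho. \tag{3.1}
$$
2. *No smaller constant makes Eq. (3.1) valid for all states. This remains true among full-rank states in which $A$ is a classical bit.*
3. *The gap also satisfies $\Theta_\rho-\log(e^2/\pi)\le\Delta_\rho\le\Theta_\rho$, where $\log(e^2/\pi)<0.856$.*
4. *We have $\Lambda_\rho\le\Theta_\rho\le\log|\operatorname{spec}(\rho_{AB})|$. The last inequality is strict unless $|\operatorname{spec}(\rho_{AB})|=1$.*

*Proof.* For the first statement, minimize Eq. (1.2) over $\sigma_B$. The second is proved in Appendix B. For the third, insert Lemma III.2 into Eq. (2.3). Equations (2.2) and (2.13) give $\Lambda_\rho\le\Theta_\rho$.

For the spectral bound, take $\omega=\rho_{AB}$, $\tau=\rho_A\otimes\sigma_B$, and $v=|\operatorname{spec}(\omega)|$. The coefficients $c_{kl}=2\sqrt{\lambda_k\lambda_l}/(\lambda_k+\lambda_l)$ are the inner products of the unit vectors $g_k:t\mapsto\lambda_k^{it}$ in $L^2(\mu)$. Hence the isometry $\sum_k\Pi_k\otimes|g_k\rangle$ dilates $\mathcal T_\omega$. With $p_k=\operatorname{Tr}[\tau\Pi_k]$, the Araki–Lieb triangle inequality gives

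$$
\mathcal A(\tau\Vert\omega)\le S\Big(\sum_kp_k|g_k\rangle\langle g_k|\Big)=S\big([\sqrt{p_kp_l}\,c_{kl}]_{k,l}\big)\le\log v. \tag{3.2}
$$

For $v\ge2$, the last matrix cannot equal $I/v$, because every $c_{kl}$ is positive. The maximum defining $\Theta_\rho$ is attained, so strictness passes to $\Theta_\rho$. ∎

The lower bounds in the theorem become trivial when the gap is small. The following closed-form bound covers that regime.

**Proposition III.4 (Commutator bound and equality condition).** *Every admissible pair satisfies*

$$
\Delta(\tau\Vert\omega)\ge-\log\Big\|\int\beta(t)\tau_t^{1/2}dt\Big\|_2\ge\frac1{32}\|[\omega,\tau]\|_1^2. \tag{3.3}
$$

*For every state with finite $U$, it follows that $\Delta_\rho\ge\frac1{32}\|[\rho_{AB},\tau^\star]\|_1^2$ and*

$$
U^M(A;B)_\rho=U(A;B)_\rho\iff[\rho_{AB},\tau^\star]=0.
$$

*Proof sketch.* Apply Eq. (2.9) to $\operatorname{Tr}[\tau^{1-z}W^z\omega^z]$, following the fidelity bounds of Ref. [10]. Sufficiency of commutation follows from Eq. (2.14). Appendix C contains the full proof.

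This removes the full-rank hypothesis from the equality condition in [1, Proposition II.7]. It also shows that the quadratic order in [1, Corollary II.8] is exact whenever the commutator has a nonzero first derivative along the perturbation.

### B. Joint measurements on many copies

Holevo information for a smooth one-parameter family typically grows as $\frac12\log n$. This is known classically [15] and for the phase asymmetry of pure states [14]. We need a version that is uniform in the state, since the minimizing reference on $B^n$ need not be a product.

**Lemma III.5 (Uniform many-copy bounds).** *For each state $\omega\succ0$ there is a constant $C_\omega$ such that, for all $n\ge1$, all single-copy states $\tau$, and all $n$-copy states $\tau^{(n)}$,*

$$
\Delta(\tau^{(n)}\Vert\omega^{\otimes n})\le\tfrac12\log n+D(\tau^{(n)}\Vert\tau^{\otimes n})+C_\omega, \tag{3.4}
$$

$$
\mathcal A(\tau^{\otimes n}\Vert\omega^{\otimes n})\ge\tfrac12\log n+\log\|[\log\omega,\tau]\|_1-C_\omega. \tag{3.5}
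$$

*Proof sketch.* For the first bound, round $-\log\omega^{\otimes n}$ to integers and bound the entropy of the rounded observable. For the second, estimate $t$ from $\tau_t^{\otimes n}$ and use Holevo's bound. Appendix D contains the full proof.

**Theorem III.6 (Gap for tensor powers).** *Let $U(A;B)_\rho<\infty$. If $[\rho_{AB},\tau^\star]=0$, then $\Delta_{\rho^{\otimes n}}=0$ for all $n$. Otherwise,*

$$
U^M(A^n;B^n)_{\rho^{\otimes n}}=nU(A;B)_\rho-\tfrac12\log n+O(1).
$$

*Proof.* The commuting case follows from Proposition III.4. In the other case, use Eq. (2.3) for $\rho^{\otimes n}$.

Apply Eq. (3.4) with $\tau=\tau^\star$ and $\tau^{(n)}=\rho_A^{\otimes n}\otimes\sigma^{(n)}$. Its relative entropy term cancels the penalty in Eq. (2.3), so $\Delta_{\rho^{\otimes n}}\le\frac12\log n+O(1)$. For the reverse inequality, choose $\sigma^{(n)}=(\sigma_B^\star)^{\otimes n}$ and combine Lemma III.2 with Eq. (3.5). ∎

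### C. Channels

For a quantum channel, $U(\mathcal N)$ and $U^M(\mathcal N)$ are the suprema of the state quantities over pure reference–input states [1, 2]. Defining $U^F(\mathcal N)$ in the same way, we obtain from Theorem III.3

$$
U^F(\mathcal N)\le U^M(\mathcal N)\le U^F(\mathcal N)+\log\frac\pi e.
$$

Now let $\mathcal N:x\mapsto\rho_x\succ0$ be a CQ channel on a finite alphabet $\mathcal X$. In this case [1, Appendix C],

$$
U(\mathcal N)=\max_p\min_\sigma\sum_xp_xD(\sigma\Vert\rho_x),\qquad
U^M(\mathcal N)=\max_p\min_\sigma\sum_xp_xD_M(\sigma\Vert\rho_x). \tag{3.6}
$$

Let $\mathcal P^\star$ be the set of maximizing distributions for $U(\mathcal N)$. Appendix E shows that it is a polytope, and that all its members have the same minimizing state $\sigma^\star$. Define

$$
\mathcal X_{\rm nc}:=\{x:[\rho_x,\sigma^\star]\ne0\},\qquad
\theta:=\min_{p\in\mathcal P^\star}p(\mathcal X_{\rm nc}).
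$$

Thus $\theta$ is the least probability that an optimal input gives to labels whose outputs do not commute with $\sigma^\star$.

**Theorem III.7 (Gap for CQ channels).** *Every CQ channel with full-rank outputs satisfies*

$$
U^M(\mathcal N^{\otimes n})=nU(\mathcal N)-\frac\theta2\log n+O(1).
$$

*Moreover, $U^M(\mathcal N)=U(\mathcal N)$ if and only if $\theta=0$. In that case the gap vanishes for every $n$.*

*Proof sketch.* Draw one label from an optimal distribution and repeat it $n$ times. The loss $\frac12\log n$ then occurs only for labels in $\mathcal X_{\rm nc}$. Lemma III.2 and concavity of the logarithm show that no other input does better by more than a constant. Appendix E contains the full proof.

Intermediate values of $\theta$ already occur for qubit outputs. Let $\gamma(u,v)\propto e^{u\mathsf X+v\mathsf Z}$, where $\mathsf X,\mathsf Z$ are Pauli matrices. Along each ray from $(0,1)$, the function $D(\gamma(0,1)\Vert\gamma(u,v))$ increases continuously from $0$ to $\infty$. Choose three outputs at which it equals $1$, in the directions $(0,1)$, $(1,-1)$, and $(-1,-1)$.

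The point $(0,1)$ is interior to the resulting triangle. Its barycentric weights form the only distribution whose minimizing state is $\gamma(0,1)$, and they give the value $1$. Choosing $\sigma=\gamma(0,1)$ in Eq. (3.6) shows that this value is optimal. All three weights are positive, and exactly one output commutes with $\sigma^\star=\gamma(0,1)$. Hence $0<\theta<1$.

## IV. Concluding remarks

We have replaced the one-sided spectral bound on $U-U^M$ by a two-sided estimate with the optimal constant $\log(\pi/e)$. Relating the gap to asymmetry also gave its leading term on tensor powers of states and of CQ channels with full-rank outputs.

Lemma III.1 has a consequence for the estimator of Ref. [1]. The operator $L$ is the unique maximizer of $2\operatorname{Tr}[\tau H]-\operatorname{Tr}[\omega H^2]$ over Hermitian $H$. At each fixed generator state, an unrestricted discriminator that maximizes this quadratic objective therefore gives a measurement within $0.145$ nats of optimal. This statement does not account for sampling or optimization errors.

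Several questions remain. We do not know whether the second constant, $\log(e^2/\pi)$, is optimal. We claim no ordering between $\Lambda_\rho$ and the full-rank bound $\Gamma_\rho$ of Ref. [1], and the two can be used together. The constant terms in Theorems III.6 and III.7 are undetermined, as is the many-use expansion for channels with quantum inputs.

## Appendix A: Proof of Lemma III.2

By Eqs. (2.1) and (2.13), it suffices to prove

$$
\operatorname{Tr}[\tau\log W]\le D(\mathcal T_\omega(\tau)\Vert\omega)+2-\log\pi \tag{A1}
$$

for every $W\succ0$ with $\operatorname{Tr}[\omega W]=1$. Define

$$
M=\omega^{1/4}W^{1/2}\omega^{1/4},\qquad
G=\tfrac12\big(\omega^{1/2}W\omega^{1/2}+W^{1/2}\omega W^{1/2}\big),\qquad
\xi=\int\beta_1(t)G_t\,dt.
$$

Both $G$ and $\xi$ are full-rank states. Put $\ell=-\mu_{1/4}*\log\beta_1$. All convolutions below converge absolutely, because $|\log\beta_1|$ grows linearly.

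We first compare each $M_s$ with $\xi$. Fix $s\in\mathbb R$ and a vector $v\ne0$, and let $F(z)=\omega^{z+is}M\omega^{-z-is}v$. Then $F(0)=M_sv$ and

$$
F(\tfrac14+it)=(\omega^{1/2}W^{1/2})_{s+t}v,\qquad
F(-\tfrac14+it)=(W^{1/2}\omega^{1/2})_{s+t}v.
$$

By the arithmetic–geometric mean inequality, the product of the norms of these two vectors is at most $\langle v,G_{s+t}v\rangle$. Apply Eq. (2.8) with $w=\frac14$, and then Eq. (2.6) with $b(t)=\beta_1(s+t)$:

$$
\log\|M_sv\|^2\le\int\mu_{1/4}(t)\log\langle v,G_{s+t}v\rangle\,dt
\le\log\langle v,\xi v\rangle+\ell(s)-h(\mu_{1/4}).
$$

Since $h(\mu_{1/4})=0$, this says $M_s^2\preceq e^{\ell(s)}\xi$. Operator monotonicity of the square root gives

$$
M_s\preceq e^{\ell(s)/2}\xi^{1/2}\qquad(s\in\mathbb R). \tag{A2}
$$

Next fix $s$ and set $f(z)=\operatorname{Tr}[\tau_sW_s^z\omega^z\xi^{-z}]$. We have $f(0)=1$ and $|f(it)|\le1$. By Eq. (A2),

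$$
|f(\tfrac14+it)|^2\le\|W_s^{1/4}\omega^{1/4+it}\xi^{-1/4}\|_\infty^2
=\|\xi^{-1/4}M_{s-t}\xi^{-1/4}\|_\infty\le e^{\ell(s-t)/2}.
$$

Equation (2.9) with $w=\frac14$ therefore yields

$$
f'(0)=\operatorname{Tr}[\tau(\log W+\log\omega)]-\operatorname{Tr}[\tau_s\log\xi]\le(\beta_{1/4}*\ell)(s).
$$

Average this inequality over $s$ with density $\mu$. By Eq. (2.4), $\mu*\beta_{1/4}*\mu_{1/4}=\beta_1$, so the right side averages to $h(\beta_1)=2-\log\pi$. Hence

$$
\operatorname{Tr}[\tau(\log W+\log\omega)]\le\operatorname{Tr}[\mathcal T_\omega(\tau)\log\xi]+2-\log\pi
\le-S(\mathcal T_\omega(\tau))+2-\log\pi.
$$

The last step is nonnegativity of relative entropy. Since $\operatorname{Tr}[\tau\log\omega]=\operatorname{Tr}[\mathcal T_\omega(\tau)\log\omega]$, this is Eq. (A1). ∎

## Appendix B: Proof of the second statement of Theorem III.3

We first construct pairs for which $D_M-D_F$ approaches $\log(\pi/e)$. Fix $T>0$. On $\mathbb C^N$, let

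$$
\omega\propto\sum_{k=1}^Ne^{-2\pi k/T}|k\rangle\langle k|,\qquad
\psi=\frac1N\sum_{k,l=1}^N|k\rangle\langle l|.
$$

The orbit $\psi_t$ has period $T$. For continuous $T$-periodic functions $g$, define the positive unital map

$$
\Phi(g)=\frac NT\int_0^Tg(s)\psi_s\,ds.
$$

The function $t\mapsto\operatorname{Tr}[\Phi(g)\psi_t]$ is the $N$th Fejér mean of $g$, so it converges uniformly to $g$ as $N\to\infty$. For $g>0$ we also have $\Phi(g)^{-1}\preceq\Phi(1/g)$. To see this, integrate the positive matrices $\begin{pmatrix}g(s)&1\\1&1/g(s)\end{pmatrix}\otimes\psi_s$ and take a Schur complement.

For $\nu\in\{\mu,\beta\}$, define

$$
\tilde\nu(t)=\sum_{j\in\mathbb Z}\nu(t+jT),\qquad
Q^\nu=\int\nu(t)\psi_t\,dt=\frac TN\Phi(\tilde\nu),\qquad
W^\nu=\omega^{-1/2}Q^\nu\omega^{-1/2}.
$$

Then $W^\nu\succ0$ and $\operatorname{Tr}[\omega W^\nu]=1$. Apply Eq. (2.10) to $(X,Y)=(W^\nu,\omega)$ and to the pair of inverses. Since $\beta$ is even, we obtain

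$$
-\int\beta(t)\log\operatorname{Tr}[(Q^\nu)^{-1}\psi_t]\,dt
\le\operatorname{Tr}[\psi(\log W^\nu+\log\omega)]
\le\int\beta(t)\log\operatorname{Tr}[Q^\nu\psi_t]\,dt.
$$

The two properties of $\Phi$ now show that, as $N\to\infty$,

$$
\operatorname{Tr}[\psi(\log W^\nu+\log\omega)]=\log\frac TN+\int\beta\log\tilde\nu+o(1).
$$

By Eq. (2.12), $W^\mu$ is the operator $L$ for $(\psi,\omega)$. Using $W^\beta$ in Eq. (2.1), and then $\tilde\beta\ge\beta$, gives

$$
\liminf_{N\to\infty}\big[D_M(\psi\Vert\omega)-D_F(\psi\Vert\omega)\big]
\ge\int\beta\log\frac{\tilde\beta}{\tilde\mu}
\ge\log\frac\pi e-\int\beta\log\frac{\tilde\mu}\mu.
$$

Since $\beta=\frac\pi2\mu^2$ and $\log x\le x-1$, the last integral is at most $\frac\pi2\sum_{j\ne0}(\mu*\mu)(jT)$. This tends to zero as $T\to\infty$, because $(\mu*\mu)(s)=2s/\sinh\pi s$. Thus the constant in Lemma III.1 is optimal.

To transfer the example to umlaut information, fix $T$ and $N$. For $\varepsilon,\eta\in(0,1)$, consider the full-rank state

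$$
\rho_{AB}=(1-\varepsilon)|0\rangle\langle0|\otimes\omega+\varepsilon|1\rangle\langle1|\otimes\psi^{(\eta)},\qquad
\psi^{(\eta)}=(1-\eta)\psi+\eta I/N.
$$

The operator $L$ is block diagonal in the label $A$, and $D_F(\psi\Vert\psi^{(\eta)})\le-\log(1-\eta)$. Choosing $\sigma_B=\psi$ therefore gives

$$
U^F\le(1-\varepsilon)D_F(\psi\Vert\omega)-\varepsilon\log(1-\eta).
$$

Reading the label disturbs neither hypothesis, so

$$
U^M=\min_\sigma\{(1-\varepsilon)D_M(\sigma\Vert\omega)+\varepsilon D_M(\sigma\Vert\psi^{(\eta)})\}.
$$

This minimum stays bounded as $\eta\to0$. The measurement $\{\psi,I-\psi\}$ then forces the minimizers to converge to $\psi$. By Eq. (2.1), $D_M(\cdot\Vert\omega)$ is lower semicontinuous. Therefore

$$
\liminf_{\eta\to0}(U^M-U^F)\ge(1-\varepsilon)\big[D_M(\psi\Vert\omega)-D_F(\psi\Vert\omega)\big].
$$

Let $\varepsilon\to0$, then $N\to\infty$, and then $T\to\infty$. ∎

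## Appendix C: Proof of Proposition III.4

Fix $W\succ0$ with $\operatorname{Tr}[\omega W]=1$, so that $Q=\omega^{1/2}W\omega^{1/2}$ is a state. Set $f(z)=\operatorname{Tr}[\tau^{1-z}W^z\omega^z]$, with powers of $\tau$ taken on its support. Then $f(0)=1$, $|f(it)|\le1$, and

$$
f'(0)=\operatorname{Tr}[\tau\log W]-D(\tau\Vert\omega).
$$

Hölder's inequality gives

$$
|f(\tfrac12+it)|\le\|Q^{1/2}\tau_t^{1/2}\|_1
\le\|Q^{1/4}\|_4\,\|Q^{1/4}\tau_t^{1/4}\|_2\,\|\tau_t^{1/4}\|_4
=\big(\operatorname{Tr}[Q^{1/2}\tau_t^{1/2}]\big)^{1/2}.
$$

By Eq. (2.9), Jensen's inequality, and Cauchy–Schwarz,

$$
f'(0)\le\int\beta(t)\log\operatorname{Tr}[Q^{1/2}\tau_t^{1/2}]\,dt
\le\log\Big\|\int\beta(t)\tau_t^{1/2}dt\Big\|_2.
$$

Maximizing over $W$ proves the first inequality in Eq. (3.3).

Put $x_{kl}=\frac12\log(\lambda_k/\lambda_l)$ and $m_{kl}=\|\Pi_k\tau^{1/2}\Pi_l\|_2^2$, so that $\sum_{k,l}m_{kl}=1$. The square of the last norm is $\sum_{k,l}m_{kl}(x_{kl}/\sinh x_{kl})^2$, where the ratio is $1$ at zero. Since $\sinh^2x\ge x^2(1+x^2/3)$,

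$$
1-\frac{x^2}{\sinh^2x}\ge\frac{x^2}{3+x^2}\ge\frac14\tanh^2x.
$$

For $k\ne l$ we have $\lambda_k+\lambda_l\le1$, and so $|\tanh x_{kl}|\ge|\lambda_k-\lambda_l|$. Using $-\log y\ge1-y$, we obtain

$$
-\log\Big\|\int\beta(t)\tau_t^{1/2}dt\Big\|_2
\ge\frac18\sum_{k,l}(\lambda_k-\lambda_l)^2m_{kl}
=\frac18\|[\omega,\tau^{1/2}]\|_2^2.
$$

The identity $[\omega,\tau]=[\omega,\tau^{1/2}]\tau^{1/2}+\tau^{1/2}[\omega,\tau^{1/2}]$ gives $\|[\omega,\tau]\|_1\le2\|[\omega,\tau^{1/2}]\|_2$. This completes Eq. (3.3).

By Eq. (2.3), $\Delta_\rho\ge\Delta(\tau^\star\Vert\rho_{AB})$. This proves the bipartite bound and the necessity of commutation. Conversely, if $[\rho_{AB},\tau^\star]=0$, then Eq. (2.14) with $\xi=\tau^\star$ gives $\Theta_\rho\le0$. Hence $\Delta_\rho=0$. ∎

## Appendix D: Proof of Lemma III.5

Let $R=\log(\lambda_{\max}/\lambda_{\min})$, where the eigenvalues are those of $\omega$.

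*Upper bound.* We round the spectrum as in Ref. [6]. Let $J=\lfloor-\log\omega^{\otimes n}\rfloor$, and let $\mathcal E$ pinch onto the eigenspaces of $J$. Let $p$ and $q$ be the distributions of $J$ in $\tau^{(n)}$ and $\tau^{\otimes n}$, respectively.

The positive semidefinite operator $W=\mathcal E(\tau^{(n)})e^J$ satisfies $\operatorname{Tr}[\omega^{\otimes n}W]\le1$. Insert $W+\varepsilon e^J$ into Eq. (2.1) and let $\varepsilon\downarrow0$. This gives

$$
\Delta(\tau^{(n)}\Vert\omega^{\otimes n})\le S(\mathcal E(\tau^{(n)}))-S(\tau^{(n)})+1\le H(p)+1,
$$

where $H$ is Shannon entropy. The last step is the argument for Eq. (3.2) with orthonormal vectors $g_k$.

Put $m=-n\operatorname{Tr}[\tau\log\omega]$ and $\phi(j)=|j-m|/\sqrt n$. The discrete form of Eq. (2.6), used twice, gives

$$
H(p)\le\mathbb E_p\phi+\log\sum_{j\in\mathbb Z}e^{-\phi(j)},\qquad
\mathbb E_p\phi\le D(p\Vert q)+\log\mathbb E_qe^\phi.
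$$

The sum is at most $2/(1-e^{-1/\sqrt n})\le4\sqrt n$.

In the state $\tau^{\otimes n}$, the observable $-\log\omega^{\otimes n}$ is a sum $\Sigma$ of $n$ independent variables, each in an interval of length $R$, and $\mathbb E\Sigma=m$. Hoeffding's lemma gives $\mathbb Ee^{\pm(\Sigma-m)/\sqrt n}\le e^{R^2/8}$. Allowing for rounding, $\mathbb E_qe^\phi\le2e^{1+R^2/8}$.

Finally, $D(p\Vert q)\le D(\tau^{(n)}\Vert\tau^{\otimes n})$ by data processing. This proves Eq. (3.4) with the constant $2+\log8+R^2/8$.

*Lower bound.* We may assume $a:=\|[\log\omega,\tau]\|_1>0$, so that $R>0$. Divide $\mathbb R$ into intervals of length $r=1/(2R)$. By concavity of entropy, $\mathcal A(\tau^{\otimes n}\Vert\omega^{\otimes n})$ is at least the average Holevo information of the ensembles obtained by conditioning $t$ on these intervals.

After a unitary conjugation, each such ensemble has the form $\tau_T^{\otimes n}$ for a random $T\in[0,r]$. Since $|(\log\mu)'|\le\pi$, the density of $T$ is at most $e^{\pi r}/r$. Hence $h(T)\ge\log r-\pi r$.

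Choose a Hermitian unitary $O$ with $\operatorname{Tr}(O\,i[\log\omega,\tau])=a$, and put $y(t)=\operatorname{Tr}[O\tau_t]$. Then $y'(0)=a$. The inequality $\|[\log\omega,Y]\|_1\le R\|Y\|_1$ gives $|y''|\le Ra$, so $y'\ge a/2$ on $[0,r]$.

Measure $O$ on each copy, clip the sample mean to $[y(0),y(r)]$, and apply $y^{-1}$. The resulting estimator $\hat T$ satisfies $\mathbb E(\hat T-T)^2\le4/(a^2n)$. By Holevo's bound and the Gaussian maximum-entropy inequality, each conditional Holevo information is at least

$$
I(T;\hat T)\ge h(T)-h(T-\hat T)\ge\log r-\pi r-\frac12\log\frac{8\pi e}{a^2n}.
$$

This proves Eq. (3.5) with a constant depending only on $R$. ∎

## Appendix E: Proof of Theorem III.7

Write $U=U(\mathcal N)$. Constants $C$ depend only on $\mathcal N$ and may change from line to line. Define

$$
A_p=\sum_xp_x\log\rho_x,\qquad f(p)=-\log\operatorname{Tr}e^{A_p},\qquad\sigma_p=e^{A_p+f(p)I}.
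$$

Then $\sum_xp_xD(\sigma\Vert\rho_x)=f(p)+D(\sigma\Vert\sigma_p)$, so $U=\max_pf(p)$. The minimax theorem supplies a state $\sigma^\star$ with $D(\sigma^\star\Vert\rho_x)\le U$ for every $x$. Hence

$$
D(\sigma^\star\Vert\sigma_p)\le U-f(p). \tag{E1}
$$

In particular, $\sigma_p=\sigma^\star$ for every optimal $p$, and

$$
\mathcal P^\star=\{p:A_p=A^\star\},\qquad A^\star:=\log\sigma^\star-UI. \tag{E2}
$$

*Lower bound on $U^M(\mathcal N^{\otimes n})$.* Choose $p\in\mathcal P^\star$ with $p(\mathcal X_{\rm nc})=\theta$, and send $(x,\dots,x)$ with probability $p_x$. For a state $\sigma^{(n)}$, put $d=D(\sigma^{(n)}\Vert(\sigma^\star)^{\otimes n})$. By Eq. (E2),

$$
\sum_xp_xD(\sigma^{(n)}\Vert\rho_x^{\otimes n})=nU+d.
$$

For $x\notin\mathcal X_{\rm nc}$, Eqs. (2.13) and (2.14) give $\Delta(\sigma^{(n)}\Vert\rho_x^{\otimes n})\le d$. For $x\in\mathcal X_{\rm nc}$, Eq. (3.4) bounds the same gap by $d+\frac12\log n+C$. Subtracting and minimizing over $\sigma^{(n)}$ yields

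$$
U^M(\mathcal N^{\otimes n})\ge nU-\theta\big(\tfrac12\log n+C\big). \tag{E3}
$$

*Upper bound on $U^M(\mathcal N^{\otimes n})$.* Let $P$ be any distribution on $\mathcal X^n$. Let $p$ be the average of its $n$ marginals, and put $\delta=U-f(p)$. Denote by $V(P)$ the inner minimum for $U^M(\mathcal N^{\otimes n})$ in Eq. (3.6). With $\rho_{x^n}=\bigotimes_i\rho_{x_i}$, the reference $\sigma_p^{\otimes n}$ gives

$$
V(P)\le nU-n\delta-\mathbb E_P\,\Delta(\sigma_p^{\otimes n}\Vert\rho_{x^n}). \tag{E4}
$$

If $\theta=0$, Eqs. (E3) and (E4) already prove $U^M(\mathcal N^{\otimes n})=nU$. Assume from now on that $\theta>0$.

By Eq. (E1) and Pinsker's inequality, $\|\sigma_p-\sigma^\star\|_1\le\sqrt{2\delta}$. There are therefore $\delta_0,\eta>0$ such that $\delta\le\delta_0$ implies $\|[\log\rho_x,\sigma_p]\|_1\ge\eta$ for all $x\in\mathcal X_{\rm nc}$. If $\delta>\delta_0$, then $V(P)\le nU-n\delta_0$, which suffices. Suppose that $\delta\le\delta_0$.

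Consider a word $x^n$ with $m\ge1$ letters in $\mathcal X_{\rm nc}$. One of these letters occurs at least $m/|\mathcal X|$ times. Discarding all other positions cannot increase the Holevo information $\mathcal A(\sigma_p^{\otimes n}\Vert\rho_{x^n})$. Lemma III.2 and Eq. (3.5) thus give

$$
\Delta(\sigma_p^{\otimes n}\Vert\rho_{x^n})\ge\tfrac12\log(1+m)-C\ge\frac m{2n}\log n-C.
$$

The second step uses concavity of $\log(1+m)$ on $[0,n]$. The bound is trivial for $m=0$. Since $\mathbb E_Pm=np(\mathcal X_{\rm nc})$, we obtain

$$
V(P)\le nU-n\delta-\tfrac12p(\mathcal X_{\rm nc})\log n+C. \tag{E5}
$$

It remains to compare $p(\mathcal X_{\rm nc})$ with $\theta$. The states $\sigma_p$ are uniformly positive definite, so the logarithm is Lipschitz on them. Hence

$$
\|A_p-A^\star\|=\|\log\sigma_p-\log\sigma^\star+\delta I\|\le C\sqrt\delta.
$$

Hoffman's theorem [17] states that the distance to the solution set of a fixed, finite, feasible system of linear equalities and inequalities is at most a constant times the norm of the constraint violations. Applied to Eq. (E2), it gives $\operatorname{dist}(p,\mathcal P^\star)\le C\sqrt\delta$. Thus $p(\mathcal X_{\rm nc})\ge\theta-C\sqrt\delta$, and Eq. (E5) becomes

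$$
V(P)\le nU-\frac\theta2\log n+\big(C\sqrt\delta\log n-n\delta\big)+C.
$$

The term in parentheses is at most $C^2(\log n)^2/(4n)$, which is bounded. Maximizing over $P$ proves the expansion.

*Equality condition.* Sufficiency of $\theta=0$ was shown above. Conversely, suppose that $U^M(\mathcal N)=U$, and let $p$ attain $U^M(\mathcal N)$. Equation (E4) at $n=1$ forces $p\in\mathcal P^\star$ and $\sum_xp_x\Delta(\sigma^\star\Vert\rho_x)=0$. By Eq. (3.3), $p(\mathcal X_{\rm nc})=0$, so $\theta=0$. ∎
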